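\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.9cm,right=2.9cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Ee}{\mathsf{E}}
\newcommand{\Bin}{\operatorname{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\title[Electorate Size and Universal Manipulability]{Electorate Size and Universal Manipulability in Multi-Round Plurality Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider elections in which $n$ candidates pass through an arbitrary tree of plurality contests. One winner advances from each contest, and a tie for first place voids the election. An electorate is universal if every candidate wins under some initial placement. We show that universal electorates exist for all formats except the one-round election and the four-candidate knockout. If $d$ candidates reach the final and $\kappa=n/(n-d+1)$, the smallest one has exactly $\lceil 2\kappa\rceil$ voters when $d>n/2+1$. Otherwise it has at most seven voters, and seven is best possible. We then let the voters be drawn independently from an urn designed by the agenda setter, who must fix the placements without seeing them. For all formats but the two exceptions, the number of voters needed for universal control is of order $\kappa\log(2\kappa)$. When $\kappa\to\infty$ we find the sharp threshold, and show that seeing the ballots does not lower it. Finally, when $4n/5\le d<n$, we determine the best exponential rate of failure over all urns. It is attained by cyclic preferences.
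\end{abstract}

\maketitle

\section{Introduction}

Many collective decisions are reached in stages. Candidates are divided into groups, the winners of the groups meet in further votes, and a final decides among the survivors. Whoever forms the groups has some influence on the result. In the extreme case, a single electorate can be led to elect any candidate at all. In this paper we ask which procedures allow this, and how many voters it takes.

In our model there are $n$ candidates and $m$ voters, each with a strict preference list. The \emph{format} of the election is a rooted tree with $n$ leaves, on which the agenda setter places the candidates. At each internal node, the whole electorate chooses by plurality among the winners of its children. A tie for first place, at any node, leaves the election without a winner.

Two formats have been studied from this point of view. For the knockout tournament with $n=2^k\ge 8$ candidates, De Baets and De Santis \cite{DD} construct $4k-3$ voters for whom every candidate can win. They also show that a random electorate of expected size of order $k^3$ suffices. De Santis, Di Crescenzo and Mustaro \cite{DDM} treat the two-round election with two groups of equal size, and pose the problem as a game. The agenda setter designs an urn of preference lists, the voters are drawn from it, and the groups must be chosen without seeing the draw. They prove that the urn of cyclic lists wins this game with probability tending to $1$ as $m$ grows. Their optimal partition has a main cluster of relative width $1/5$, and its failure probability decays at least at the rate $4/5$ per voter, asymptotically in $n$.

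These results leave three questions open. Is any multi-round format immune to such control? Which feature of a format determines the number of voters needed? And is the cyclic urn, which \cite{DDM} presents as an extreme case of manipulability, in fact better than the other urns?

We answer the first two questions for all formats, and the third for formats with a large final. Only the one-round election and the four-candidate knockout are immune (Theorem~\ref{T1}). For the other formats, the depth of the tree turns out to be almost irrelevant. What matters is the number $d$ of finalists, through
\begin{equation}\label{param}
L=n-d+1,\qquad \kappa=\frac nL .
\end{equation}
If $L<n/2$, the least number of voters for whom every candidate can win is exactly $\lceil2\kappa\rceil$, however the earlier rounds are organized. If $L\ge n/2$, seven voters suffice, and for each $n\ge7$ there is such a format for which six do not (Theorem~\ref{T2}). The second case includes every format in which nobody enters the final directly, with any number of rounds and groups of any sizes.

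In the game of \cite{DDM}, giving each single target a winning probability of $1/2$ takes of order $\kappa\log n/\log L$ voters. Controlling all targets with the same electorate takes of order $\kappa\log(2\kappa)$ voters (Theorem~\ref{T3}). When $\kappa\to\infty$, the latter task has a sharp threshold, which we compute (Theorem~\ref{T4}). Above it, the cyclic urn gives blind control. Below it, no urn gives control, even to an agenda setter who reads all the ballots. Lastly, if $4n/5\le d<n$, the best rate of failure over all urns is exactly $1-(\sqrt L-1)^2/n$, and the cyclic urn attains it (Theorem~\ref{T5}).

Control by partition of the candidates was introduced as a computational problem in \cite{BTT}, and further models of partition are examined in \cite{EHH}. For knockout tournaments only pairwise majorities matter, and conditions under which a given player, or every player, can win are found in \cite{KSV,MS}. The number of voters needed to produce prescribed majorities is the subject of \cite{McG,EM}. Plurality outcomes can also be prescribed on all subsets at once \cite{Saari,DS}, although this requires large electorates. From \cite{DDM} we take the cyclic lists, the way of counting their votes, and the idea of clearing an arc of candidates just before the target. The main work here is to clear such an arc in an arbitrary tree with very few voters, and to prove lower bounds that hold for every urn.

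Section~\ref{prelim} sets out the model and the placements that we use. Section~\ref{det} deals with deterministic electorates, and Section~\ref{random} with random ones. Section~\ref{concl} records what remains open.

\section{Preliminary results}\label{prelim}

The candidates are the elements of $\mathbb Z_n$, arranged clockwise on a circle. A \emph{profile} consists of $m$ strict preference lists. In a contest, each voter votes for the participant who comes first in that voter's list. A participant wins by receiving strictly more votes than each of the others.

\begin{definition}
A \emph{format} is a rooted tree $T$ with $n\ge2$ leaves, in which every internal node has at least two children. The \emph{size} of a node is the number of leaves in its subtree. An \emph{agenda} is a bijection between the leaves and the candidates. Each internal node holds a contest among the winners of its children, a leaf being won by its occupant. The winner at the root is elected, provided that every contest has a winner.
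\end{definition}

The contest at the root is the \emph{final}. It has $d$ participants, and $L$ and $\kappa$ are given by \eqref{param}. Thus $L-1$ candidates are eliminated before the final.

\begin{definition}
A profile is \emph{universal} for $T$ if every candidate is elected under some agenda. The format is \emph{admissible} if it has a universal profile. In that case $N(T)$ denotes the least number of voters in such a profile.
\end{definition}

\begin{lemma}\label{count}
A voter who votes for $i$ in the final ranks $i$ in one of the first $L$ places. Consequently, $N(T)\ge\lceil 2\kappa\rceil\ge3$ for every admissible $T$.
\end{lemma}

\begin{proof}
Such a voter ranks the other $d-1$ finalists below $i$. A single voter always elects the same candidate, so a universal profile has $m\ge2$. A winner then needs at least two votes, whence $mL\ge2n$. Finally, $\kappa>1$.
\end{proof}

The list $(s,s+1,\dots,s-1)$ is called \emph{clockwise}, with \emph{seed} $s$. A profile made of clockwise lists is \emph{cyclic}. We write $(x,y]$ for the arc $\{x+1,\dots,y\}$, and its length is its number of elements. Suppose that $x$ is the participant immediately preceding $y$ in some contest. The length of $(x,y]$ is then the \emph{gap} of $y$. As observed in \cite[Lemma 1]{DDM}, in a cyclic profile $y$ receives one vote for each seed in $(x,y]$, counted with multiplicity.

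For $m\le n$, let $R_m$ be the cyclic profile with seeds
\[
\sigma_t=\lfloor tb\rfloor,\qquad t=0,\dots,m-1,\qquad\text{where } b=n/m.
\]
Its \emph{blocks} are the arcs $C_t=\{\sigma_t,\dots,\sigma_{t+1}-1\}$, with indices modulo $m$. We shall repeatedly use two facts:
\begin{itemize}
\item an arc of length $\ell$ contains $\lfloor \ell/b\rfloor$ or $\lceil \ell/b\rceil$ seeds;
\item any $k$ consecutive blocks contain $\lfloor kb\rfloor$ or $\lceil kb\rceil$ candidates.
\end{itemize}

Let $S$ be a set of candidates, listed clockwise from a chosen element $x$, its \emph{leader}, to its last element $x'$. The \emph{diameter} of $S$ is the length of $(x,x']$, and its \emph{holes} are the elements of $(x,x']\setminus S$.

\begin{definition}
For a given profile, $S$ is \emph{safe} if, for every format with $|S|$ leaves, its elements can be placed so that the leader is elected. It is \emph{tame} if more than half of the voters rank it in the listed order.
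\end{definition}

A contest among elements of a tame set is won by the first of them. Hence a tame set is safe, and any placement will do. In a cyclic profile, $S$ is tame whenever $(x,x']$ contains fewer than $m/2$ seeds. The next lemma provides larger safe sets.

\begin{lemma}\label{safe}
Let $S$ have $s$ elements and $\omega$ holes. Then $S$ is safe in each of the following cases.
\begin{enumerate}
\item[(i)] The profile is $R_n$, and $s+2\omega<n$.
\item[(ii)] The profile is $R_m$, $\omega=0$, and $s\le n-2b$.
\item[(iii)] The profile is $R_7$, the arc $(x,x']$ contains four seeds, and $|S^{4}|\le|S^{2}|$, where $S^t$ is the set of $y\in S$ such that $(x,y]$ contains $t$ seeds.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the children of the root by nondecreasing size, cut the list $S$ into consecutive segments of these sizes, and proceed in the same way inside each child. We show, from the leaves upward, that each node is won by the first element of its segment. By induction, the participants at a node are the first elements of consecutive segments. The last segment is a longest one; let it have $\ell$ elements.

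The first participant has gap at least $n-(s-\ell+\omega)$, and every other one has gap at most $\ell+\omega$. The difference is at least $n-s-2\omega$. This proves (i), where votes equal gaps. It also proves (ii), since $\lfloor(\ell+2b)/b\rfloor>\lceil\ell/b\rceil$.

In case (iii), the participants form a tame set unless they meet both $S^0$ and $S^4$. If they do, the last segment lies in $S^4$, so all segments have at most $|S^2|$ elements. Some segment must therefore begin in $S^2$. The first participant then receives three votes, and every other one at most two.
\end{proof}

To give the target a long gap, we shall move the leaders of the last groups backward. The following lemma does this while controlling the diameters of the groups.

\begin{lemma}\label{push}
Let $n_1\le\dots\le n_k$ be positive integers with sum $s$, and put
\begin{equation}\label{pa}
p_a=n_1+\dots+n_{a-1},\qquad I_a=\{p_a,\dots,p_a+n_a-1\}.
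\end{equation}
Let $q$ be an integer with $k-1\le q\le p_k$, and let $y_a=\min\{p_a,\,q-k+a\}$. Then $y_1=0$, $y_k=q$ and $1\le y_{a+1}-y_a\le n_a$. Moreover, $\{0,\dots,s-1\}$ has a partition into sets $S_a$ with
\[
|S_a|=n_a,\qquad \min S_a=y_a,\qquad \max S_a-\min S_a\le s-1-q .
\]
If $q=p_k$, then $S_a=I_a$ for all $a$.
\end{lemma}

\begin{proof}
The assertions on $y_a$ are immediate. Put $y_a$ in $S_a$ and distribute the remaining integers in increasing order: $n_1-1$ to $S_1$, then $n_2-1$ to $S_2$, and so on. Exactly $y_a-(a-1)\le p_a-(a-1)$ of them precede $y_a$, and these go to earlier sets. Hence $y_a=\min S_a$.

Since $p_a-a$ is nondecreasing, there is $c\ge1$ such that $y_a=p_a$ for $a\le c$, and $y_a=q-k+a<p_a$ for $a>c$. We have $S_a=I_a$ for $a<c$, and for all $a$ if $c=k$, that is, if $q=p_k$. These intervals have diameter at most $n_k-1\le s-1-q$.

Now let $c<k$, $a\ge c$ and $n_a\ge2$. All later sets have at least two elements, and their non-minimal elements come after $S_a$. Thus
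\[
\max S_a\le s-1-\sum_{a'>a}(n_{a'}-1)\le s-1-(k-a).
\]
For $a>c$ this is the required bound. For $a=c$, the first inequality shows that the diameter is at most $n_c-1+k-c$. On the other hand, $y_{c+1}\le p_{c+1}-1$ gives
\[
s-1-q\ge1+\sum_{a>c}(n_a-1)\ge n_c-1+k-c. \qedhere
\]
\end{proof}

When we apply Lemma~\ref{push} \emph{from} a candidate $j$, the integer $y$ stands for the candidate $j+y$, and is called its position.

\section{The Minimal Size of a Universal Electorate}\label{det}

\subsection{Admissible Formats}

\begin{theorem}\label{T1}
A format is admissible unless it is a one-round election ($d=n$) or the knockout with four candidates and two semifinals. The profile $R_n$ is universal for all admissible formats with $n$ leaves.
\end{theorem}

\begin{proof}
In a one-round election the agenda plays no role. In the four-candidate knockout, as noted in \cite{DD}, each candidate would have to win two duels, but there are only six pairs.

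For any other format, let $n_1\le\dots\le n_d$ be the sizes of the children of the root, so that $n_d\ge2$. Form the intervals \eqref{pa} from the target. They are safe for $R_n$ by Lemma~\ref{safe}(i). In the final the target has gap $n_d$, and its rivals have gaps $n_1,\dots,n_{d-1}$. This suffices if $n_{d-1}<n_d$.

If $n_{d-1}=n_d=\ell$, exchange the last element of $I_{d-1}$ with the first of $I_d$. The two new sets have one hole each. They are safe, because $\ell+2<n$ unless $\ell=2$ and $n=4$. The target now has gap $\ell+1$, and all other gaps are at most $\ell$.
\end{proof}

\subsection{Formats with a Large Final}

\begin{proposition}\label{flat}
If $2\le L<n/2$ and $m=\lceil2\kappa\rceil$, then $R_m$ is universal for $T$.
\end{proposition}

\begin{proof}
We have $5\le m\le n$ and $2b\le L<2n/(m-1)$. With $n_1\le\dots\le n_d$ as above, put $G=\max\{n_d,\lceil2b\rceil\}\le L$. Apply Lemma~\ref{push} from the target, with $q=n-G$.

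If $G=n_d$, the sets $S_a$ are intervals with at most $L<n-2b$ elements, so they are safe by Lemma~\ref{safe}(ii). Otherwise their diameters are less than $2b$. Each then spans at most two seeds, and is tame.

In the final, the target has gap $G\ge2b$ and receives at least two votes. The other $d-1$ gaps are positive and add up to $d-1+\Delta$, where
\[
\Delta=L-G<\frac{2n}{m-1}-2b=\frac{2b}{m-1}\le\frac b2 .
\]
Each of them is therefore at most $1+\Delta\le\max\{1,2\Delta\}\le b$, and yields at most one vote.
\end{proof}

\subsection{Seven Voters}

Throughout this subsection $n\ge7$ and $b=n/7$. We first show that a single profile serves all formats without a very large contest.

\begin{proposition}\label{seven}
The profile $R_7$ is universal for every format in which no contest has more than $5b+1$ participants.
\end{proposition}

\begin{proof}
Note that every set of diameter at most $3b$ is tame. Choose a node $w$ of size $s\ge4b$ whose children have sizes $n_1\le\dots\le n_k<4b$. Given the target $i$, put $j=i+n-s$, and place $i,\dots,j-1$ on the $n-s$ leaves outside the subtree of $w$. (If $w$ is the root, $j=i$.) The set $\{i,\dots,j\}$ is tame. It is therefore enough to make $j$ win at $w$.

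Measure positions from $j$, so that $w$ receives the positions $0,\dots,s-1$. The \emph{level} of a position $y\in\{0,\dots,n-1\}$ is the number of seeds in $(j,j+y]$. Let $\Lambda_t$ be the set of positions of level $t$. Then $\Lambda_1,\dots,\Lambda_6$ and $\Lambda_7\cup\Lambda_0$ are the seven blocks, and $0\in\Lambda_0$. Hence
\begin{equation}\label{levels}
|\Lambda_7|\le\lceil b\rceil-1\le\lfloor b\rfloor,\qquad
|\Lambda_5\cup\Lambda_6\cup\Lambda_7|\le\lceil3b\rceil-1<3b .
\end{equation}
In the contest at $w$, candidate $j$ receives $7-t$ votes, where $t$ is the level of the last participant. Any other participant receives the difference between its level and that of its predecessor. We use the notation \eqref{pa} and distinguish three cases.

\smallskip
\emph{Case 1: $n-k\le3b$.} Apply Lemma~\ref{push} with $q=k-1$. The sets have diameter at most $s-k\le3b$, and are tame. The gap of $j$ is $n-k+1\ge2b$, and all other gaps equal $1$. So $j$ receives at least two votes, and each rival at most one.

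\smallskip
\emph{Case 2: three children of $w$ have size greater than $2b$.} Then
\[
p_{k-2}<b,\qquad 2b<p_{k-1}<3b,\qquad 4b<p_k<5b .
\]
Thus $p_{k-2}$ has level $0$ or $1$, $p_{k-1}$ has level $2$ or $3$, and $p_k$ has level $4$ or $5$. Start from the intervals $I_a$. If $p_{k-1}$ has level $3$, exchange it with $\max\Lambda_2\in I_{k-2}$. If $p_k$ has level $5$, exchange it with $\max\Lambda_4\in I_{k-1}$. The last set now lies in levels $4$ to $7$, the previous one in levels $2$ to $5$, and all others in levels $0$ to $3$. So all are tame. The last two leaders have levels $2$ and $4$. Hence $j$ receives three votes, and each rival at most two.

\smallskip
\emph{Case 3: $n-k>3b$, and at most two children have size greater than $2b$.} Let $z=\max\Lambda_4$. By \eqref{levels}, $n-1-z<3b$, so $z>k-1$. Apply Lemma~\ref{push} with $q=\min\{z,p_k\}$. If $q=p_k$, the sets are intervals, and are safe by Lemma~\ref{safe}(ii). Otherwise they have diameter less than $3b$, and are tame.

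Candidate $j$ receives at least three votes. The leaders $y_2,\dots,y_{k-1}$ have gaps at most $2b$, and receive at most two. So $j$ wins, unless $y_k=q$ has level $4$ and $y_{k-1}$ has level at most $1$.

Suppose that this happens. Then $y_{k-1}\ne q-1$, so $y_{k-1}=p_{k-1}$. Furthermore, $p_k$ has level $4$. Indeed, if its level were higher, then $n_k<3b$ by \eqref{levels}, whereas $I_{k-1}$ would contain $p_{k-1}$ and three whole blocks, giving $n_{k-1}>3b$.

Take the intervals $I_a$ and exchange $p_k$ with $x=\max\Lambda_3\in I_{k-1}$. All leaders now have level at most $3$, so $j$ has a majority among them. It remains to check that the two new sets,
\[
U=\{p_{k-1},\dots,p_k\}\setminus\{x\},\qquad V=\{x\}\cup\{p_k+1,\dots,s-1\},
\]
are safe.

If $V$ misses $\Lambda_7$, it is tame. Otherwise it contains $\Lambda_5$, and Lemma~\ref{safe}(iii) applies by \eqref{levels}.

The set $U$ is tame if $p_{k-1}$ has level $1$. If $p_{k-1}$ has level $0$, let $u=|U\cap\Lambda_4|$. Since $\Lambda_2\subset U$, Lemma~\ref{safe}(iii) applies as soon as $u\le\lfloor b\rfloor$. This is clear if $u<|\Lambda_4|$. If $u=|\Lambda_4|$, then $p_k=z$, and
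\[
\lfloor3b\rfloor+u\le|U|=n_{k-1}\le n_k\le n-z\le\lceil3b\rceil .
\]
Hence $u\le1\le\lfloor b\rfloor$, which completes the proof.
\end{proof}

A contest that meets all seven blocks is tied under $R_7$. For formats with a very large preliminary contest we therefore change the profile. We denote by $B_n$ the format in which $n-1$ candidates take part in one preliminary contest, whose winner meets the remaining candidate. That candidate is said to have the \emph{bye}.

\begin{proposition}\label{lift}
Let $R'_7$ be obtained from $R_7$ by moving $\sigma_{t+1}$ to the second place in the list of voter $t$, for every $t$. Then $R'_7$ is universal for every format $T\ne B_n$ in which some contest other than the final has more than $5b+1$ participants.
\end{proposition}

\begin{proof}
The four voters $t+3,\dots,t+6$ still rank $C_t\cup C_{t+1}\cup C_{t+2}$ in clockwise order. So every subset of three consecutive blocks is tame. In particular, so is every set of diameter less than $2b$.

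Let $w$ be the node of the large contest, with $k$ children and size $s$. There are $r=n-s\ge1$ leaves outside its subtree, and $g=s-k$ candidates are eliminated below it. Since $T\neq B_n$,
\[
2\le r+g=n-k<2b-1 .
\]
Let $h\le g$ be the number of children of $w$ that are not leaves. Their sizes add up to $g+h$.

Renumber the blocks cyclically so that the target $i$ lies in $C_0$, and delete $i$ and $\sigma_2$ from the circle. On the remaining circle, take the $g+r-1$ consecutive candidates beginning with $\sigma_1$. Let $E$ consist of the first $g$ of them, and $O$ of the others. Then
\[
\sigma_1\in E\cup O\subset (C_1\cup C_2)\setminus\{\sigma_2\}.
\]
Let $P$ consist of the $h$ candidates immediately before $\sigma_1$ on the same circle. It is disjoint from $E\cup O$, since $h+g+r-1<n-2$.

If $h\ge1$, apply Lemma~\ref{push} to $P\cup E$ with $q=h-1$, to fill the children of $w$ that are not leaves. The resulting sets have diameter at most $g$ on the reduced circle, and hence at most $g+2<2b$ on the original one. They are tame, and their leaders are the elements of $P$. Place $\{i\}\cup O$ outside the subtree of $w$, and all unused candidates on the leaves attached to $w$.

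The participants at $w$ are the candidates outside $\{i\}\cup E\cup O$. Voters $1$ and $2$ vote for $\sigma_2$, and voters $3,\dots,6$ vote for their own seeds. Voter $0$ votes for a candidate in $C_0\cup C_1\cup\{\sigma_2\}$. Thus $\sigma_2$ wins at $w$. Finally, $\{i,\sigma_2\}\cup O$ lies in $C_0\cup C_1\cup C_2$ and has leader $i$. It is tame, so $i$ is elected.
\end{proof}

\begin{proposition}\label{bye}
For every $n\ge7$, one has $N(B_n)=7$.
\end{proposition}

\begin{proof}
Fix three candidates $x,y,z$, and let $W$ be a list of the others. Take
\[
3\text{ voters }(x,y,z,W),\qquad 2\text{ voters }(y,z,W,x),\qquad 2\text{ voters }(z,W,x,y),
\]
and give the bye to the target. If the target is $x$, the preliminary contest is won by $y$. If the target is $y$, it is won by $z$. In all other cases it is won by $x$. Each time the target wins the final.

Conversely, consider a universal profile with $m<n$ voters; by Lemma~\ref{count}, $m\ge3$. Let $Q$ be the set of candidates who head some list, or win the preliminary contest under some agenda. A candidate who heads no list can win that contest only if the bye goes to someone who heads at least two. Each such bye produces at most one winner, so $|Q|\le m<n$.

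A candidate outside $Q$ can be elected only with the bye, and its removal changes no first choice. Hence the whole set of candidates has a plurality winner $j\in Q$, and every candidate outside $Q$ defeats $j$ in a duel.

Suppose that $m\le6$. As $j$ loses a duel, it heads exactly two lists, and every other candidate heads at most one. If the bye goes to a candidate other than $j$, then $j$ keeps its two votes, and no rival has more than two. So $j$ takes part in every final that is reached. By universality, every other candidate defeats $j$. Then $j$ is never elected, a contradiction.
\end{proof}

We can now state the main result on deterministic electorates.

\begin{theorem}\label{T2}
Let $T$ be an admissible format with $n$ candidates and $d$ finalists.
\begin{enumerate}
\item[(i)] If $d>n/2+1$, then $N(T)=\left\lceil\dfrac{2n}{n-d+1}\right\rceil$.
\item[(ii)] If $d\le n/2+1$, then $3\le N(T)\le7$. The upper bound is attained for every $n\ge7$.
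\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{count} gives the lower bounds, and Proposition~\ref{flat} completes (i). Part (ii) follows from Theorem~\ref{T1} if $n<7$. If $n\ge7$, the final has at most $5n/7+1$ participants, so one of Propositions~\ref{seven}--\ref{bye} applies. The format $B_n$ attains the bound.
\end{proof}

\begin{rem}
The profile in (ii) must depend on the format. Let $n$ be a power of $2$, and let a profile with $m<n$ voters be universal both for $B_n$ and for the balanced knockout. The candidate $j$ in the proof of Proposition~\ref{bye} defeats at most $m-1$ others, yet has to win $\log_2n$ duels. Hence $m>\log_2n$.
\end{rem}

\section{Blind Control of a Random Electorate}\label{random}

An \emph{urn} is a probability distribution on preference lists, from which the $m$ voters are drawn independently. A \emph{plan} assigns an agenda to each candidate $i$, before the draw. Let $F_i$ be the event that $i$ is elected under its agenda. Following \cite{DDM}, the universal victory event is $F^{(2)}=\bigcap_iF_i$. It is contained in the event $\mathcal U$ that the drawn profile is universal. The latter describes the success of an agenda setter who sees the ballots.

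We write $\lambda=m/\kappa$ and $H(u)=u\log u-u+1$. For a binomial variable $X$ with mean $a$, the Chernoff bound states that $\exp\{-aH(u)\}$ bounds $\Pp(X\le ua)$ if $u\le1$, and $\Pp(X\ge ua)$ if $u\ge1$.

\subsection{The Cyclic Urn}

The \emph{cyclic urn} is uniform on the $n$ clockwise lists. The \emph{cyclic plan} fills the children of the root by Lemma~\ref{push}, applied from the target $i$ with $q=d-1$. The sets have diameter at most $L-1$, and their leaders are $i,\dots,i+d-1$. Hence $F^{(2)}$ occurs provided that
\begin{enumerate}
\item[(a)] every arc of length $L-1$ contains fewer than $m/2$ seeds;
\item[(b)] every arc of length $L$ contains more seeds than any single point outside it.
\end{enumerate}
For $F_i$ alone, (b) is needed only for the arc ending at $i$.

\begin{lemma}\label{upper}
Let $2\le L\le n/5+1$, $\eta>0$ and $1/L<\alpha<1-\eta$. For the cyclic urn and plan,
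\begin{align}
1-\Pp(F_i)&\le 2e^{-m/25}+e^{-\lambda H(\alpha)}+n\,e^{-\lambda H(\alpha L)/L},\label{up1}\\
1-\Pp(F^{(2)})&\le 2e^{-m/25}+\Big(\frac\kappa\eta+1\Big)e^{-\lambda(1-\eta)H(\alpha/(1-\eta))}+n\,e^{-\lambda H(\alpha L)/L}.\label{up2}
\end{align}
\end{lemma}

\begin{proof}
An arc of length $L-1$ has probability at most $1/5$. So if (a) fails, the empirical distribution function of the seeds deviates from the true one by at least $3/20$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, this has probability at most $2\exp\{-2m(3/20)^2\}\le2e^{-m/25}$.

The number of seeds at a given point has mean $\lambda/L$. The last term in both bounds thus covers the event that some point has at least $\alpha\lambda$ seeds. The middle term of \eqref{up1} covers the event that the arc of length $L$ ending at $i$ has at most $\alpha\lambda$ seeds.

For \eqref{up2}, let $u=\lceil\eta L\rceil$, and consider the arcs of length $L-u+1\ge(1-\eta)L$ that start at the multiples of $u$ in $\{0,\dots,n-1\}$. There are at most $\kappa/\eta+1$ of them, and every arc of length $L$ contains one. The middle term of \eqref{up2} bounds the probability that one of them has at most $\alpha\lambda$ seeds.
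\end{proof}

\subsection{Bounds for Arbitrary Urns}

Let $W_x$ be the number of voters who rank $x$ in one of the first $L$ places. It is binomial with parameters $m$ and $\pi_x$, where $\sum_x\pi_x=L$. By Lemma~\ref{count}, $x$ receives at most $W_x$ votes in any final. The next lemma shows that some $W_x$ is small, and the one after it that every final contains a strong candidate.

\begin{lemma}\label{weak}
Let $\eta>0$, suppose that $p=(1+\eta)/\kappa<1$, and let $t$ be an integer with $0\le t<m$. For every urn,
\[
\Pp(W_x>t\text{ for all }x)\le\frac{mp^2}{\eta(1-p)\,\Pp(\Bin(m,p)\le t)} .
\]
\end{lemma}

\begin{proof}
The set $K=\{x:\pi_x\le p\}$ has at least $n-L/p=\eta L/p$ elements. Let $X$ count the $x\in K$ with $W_x\le t$, so that
\[
\Ee X\ge\frac{\eta L}p\,\Pp(\Bin(m,p)\le t).
\]
Let $X_v$ be the same count when voter $v$ is ignored. Then $0\le X_v-X\le L$, and
\[
\sum_v(X_v-X)=(t+1)\,\big|\{x\in K:W_x=t+1\}\big| .
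\]
Moreover, for $x\in K$,
\[
(t+1)\Pp(W_x=t+1)=\frac{(m-t)\pi_x}{1-\pi_x}\,\Pp(W_x=t)\le\frac{mp}{1-p}\,\Pp(W_x\le t).
\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} now gives
\[
\operatorname{Var}X\le\sum_v\Ee(X_v-X)^2\le\frac{Lmp}{1-p}\,\Ee X .
\]
The claim follows from $\Pp(X=0)\le\operatorname{Var}X/(\Ee X)^2$.
\end{proof}

Fix $\varepsilon\in(0,1)$, and take $t=0$ and $\eta=\varepsilon$. As $\kappa\to\infty$ we obtain, uniformly over formats and urns,
\begin{equation}\label{coupon}
\Pp(\mathcal U)\le\kappa^{-\varepsilon^2+o(1)}\qquad\text{whenever }\lambda\le(1-\varepsilon)\log\kappa .
\end{equation}

\begin{lemma}\label{strong}
Let $t$ be an integer with $0\le t<m$. For every urn, the probability that there is a set of $d$ candidates in whose contest nobody receives more than $t$ votes is at most
\[
n^{L-1}\exp\{-n\,\Pp(\Bin(m,1/n)>t)\}.
\]
\end{lemma}

\begin{proof}
There are at most $n^{L-1}$ sets of $d$ candidates. For a fixed one, the votes are multinomial with some probabilities $\theta_x$, $x\in\mathbb Z_n$, which vanish outside the set. Put $\varphi(\theta)=\Pp(\Bin(m,\theta)\le t)$. By Mallows' inequality \cite{Mallows}, the probability that all counts are at most $t$ does not exceed $\prod_x\varphi(\theta_x)$. The function $\varphi$ is log-concave, being the survival function of the log-concave $\mathrm{Beta}(t+1,m-t)$ density. So the product is at most $\varphi(1/n)^n$.
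\end{proof}

\subsection{The Number of Random Voters}

Let $M_1(T)$ be the least $m$ for which some urn and plan satisfy $\Pp(F_i)\ge1/2$ for all $i$. Let $M_2(T)$ be the least $m$ for which some urn and plan satisfy $\Pp(F^{(2)})\ge1/2$. The symbol $\asymp$ denotes equality up to absolute constant factors.

\begin{theorem}\label{T3}
For every admissible format,
\[
M_1(T)\asymp\kappa\,\frac{\log n}{\log L},\qquad M_2(T)\asymp\kappa\log(2\kappa).
\]
Moreover, there are an urn and a plan such that, for all $m$,
\begin{equation}\label{tail}
\Pp(F^{(2)})\ge1-C\kappa\,e^{-cm/\kappa},
\end{equation}
where $c,C>0$ are absolute constants.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} If $L>n/5+1$, then $\kappa<5$, and Theorem~\ref{T2} provides a universal profile with $N\le10$ voters. Draw uniformly from these voters, and keep the same agendas. Every contest keeps its winner if the empirical frequencies $f_v$ satisfy $\sum_v|f_v-1/N|<1/N$. Otherwise the frequency of some subset of the $N$ voters exceeds its mean by at least $1/(2N)$. By Hoeffding's inequality,
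\[
1-\Pp(F^{(2)})\le2^N\exp\{-m/(2N^2)\},
\]
which gives all the upper bounds in this case.

If $L\le n/5+1$, use Lemma~\ref{upper} with $\eta=1/10$ and $\alpha=7/10$. The ratio $H(\alpha L)/(L\log L)$ is positive for $L\ge2$ and tends to $\alpha$, so it is at least some $c_1>0$. The last term of \eqref{up1} and \eqref{up2} is therefore at most $nL^{-c_1\lambda}$. This gives the bound on $M_1$. If $c_1\lambda\ge1$, the same term is at most $\kappa\,2^{1-c_1\lambda}$, and \eqref{tail} follows. If $c_1\lambda<1$, then \eqref{tail} is trivial for suitable constants. The bound on $M_2$ is a consequence of \eqref{tail}.

\emph{Lower bounds.} For $M_2$, use \eqref{coupon} when $\kappa$ is large, and $M_2\ge1$ otherwise. For $M_1$, choose $i$ with $\pi_i\le1/\kappa$, so that $\Ee W_i\le\lambda$. If $\lambda<1/2$, then $\Pp(F_i)<1/2$. Suppose next that
\[
\frac12\le\lambda\le\frac{\log n}{100\log L}.
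\]
Then $L\le n^{1/50}$ and $n\ge2^{50}$. Put $t=\lfloor4\lambda\rfloor$, so that $\Pp(W_i>t)\le1/4$ and $t+1\le6\lambda\le m$. We have
\[
\Pp(\Bin(m,1/n)>t)\ge\Big(\frac m{(t+1)n}\Big)^{t+1}\Big(1-\frac1n\Big)^m
\ge(6L)^{-6\lambda}e^{-\lambda}\ge L^{-24\lambda}\ge n^{-1/4}.
\]
By Lemma~\ref{strong}, $\Pp(F_i)\le1/4+n^{L-1}\exp\{-n^{3/4}\}<1/2$.
\end{proof}

When $\kappa$ is large, the constant for the universal event can be determined. For $L\ge2$, define
\[
\alpha_L=\frac{L-1}{L\log L},\qquad\gamma_L=H(\alpha_L).
\]
One checks that $1/L<\alpha_L<1$, that $0<\gamma_L<1$, and that $\gamma_L\to1$ as $L\to\infty$. The value $\alpha_L$ balances the two tails in Lemma~\ref{upper}:
\begin{equation}\label{balance}
H(\alpha_LL)/L=H(\alpha_L)=\gamma_L .
\end{equation}

\begin{theorem}\label{T4}
Consider a sequence of admissible formats with $\kappa\to\infty$. Fix $\varepsilon\in(0,1)$, and put
\[
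m^*=\frac{\kappa\log\kappa}{\gamma_L}.
\]
\begin{enumerate}
\item[(i)] If $m\ge(1+\varepsilon)m^*$, then $\Pp(F^{(2)})\to1$ for the cyclic urn and plan.
\item[(ii)] If $m\le(1-\varepsilon)m^*$, then $\Pp(\mathcal U)\to0$ for every sequence of urns.
\end{enumerate}
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that $L$ is constant or tends to infinity. In both cases $L\le n/5$ eventually.

\emph{Proof of (i).} If $L$ is constant, take $\alpha=\alpha_L$ in \eqref{up2}, and take $\eta$ so small that $(1-\eta)H(\alpha/(1-\eta))>\gamma_L/(1+\varepsilon)$. The first two terms tend to $0$. By \eqref{balance}, the third is at most $L\kappa^{-\varepsilon}$.

If $L\to\infty$, we use $\lambda\ge(1+\varepsilon)\log\kappa$. Fix $\alpha$ and $\eta$ so small that $(1-\eta)H(\alpha/(1-\eta))>1/(1+\varepsilon)$. Again the first two terms tend to $0$. Eventually $H(\alpha L)/L\ge(\alpha/2)\log L$, and the third term is at most
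\[
\kappa L^{1-\alpha\lambda/2}\le\kappa^{1-(\alpha/4)\log L}\to0 .
\]

\emph{Proof of (ii).} If $L\to\infty$, the claim follows from \eqref{coupon}, since $\gamma_L\to1$. Let $L$ be constant. By \eqref{coupon} we may assume that $\lambda\ge\frac12\log\kappa$, so that $\lambda$ is of order $\log\kappa$. Put $t=\lfloor\alpha_L\lambda\rfloor$. For fixed $\beta>0$ and $t'\in\{t,t+1\}$, Stirling's formula gives
\[
\Pp(\Bin(m,\beta/\kappa)=t')=\exp\{-\lambda\beta H(\alpha_L/\beta)\}\,\kappa^{o(1)} .
\]
Recall that $\lambda\gamma_L\le(1-\varepsilon)\log\kappa$. Take first $\beta=1+\eta$, with $\eta$ small and fixed, and then $\beta=1/L$, using \eqref{balance}. We find that eventually
\[
\Pp\big(\Bin(m,(1+\eta)/\kappa)\le t\big)\ge\kappa^{-1+\varepsilon/2},\qquad
\Pp\big(\Bin(m,1/n)>t\big)\ge\kappa^{-1+\varepsilon/2}.
\]
By Lemma~\ref{weak}, some candidate $x$ has $W_x\le t$, except with probability $O(\kappa^{-\varepsilon/2}\log\kappa)$. By Lemma~\ref{strong}, every possible final has a participant with more than $t$ votes, except with probability at most $(L\kappa)^{L-1}\exp\{-\kappa^{\varepsilon/2}\}$. When both events occur, no agenda elects $x$.
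\end{proof}

\subsection{The Optimal Rate of Failure}

We finally keep the format fixed and let $m\to\infty$.

\begin{theorem}\label{T5}
Let $T$ be a format with $4n/5\le d<n$, and put
\[
\rho=1-\frac{(\sqrt L-1)^2}{n}.
\]
For the cyclic urn and plan, $1-\Pp(F^{(2)})\le n^2\rho^m$ for all $m$. Conversely, for every urn and every plan there is a candidate $i$ with
\[
\limsup_{m\to\infty}\,\big(1-\Pp(F_i)\big)^{1/m}\ge\rho .
\]
\end{theorem}

\begin{proof}
Suppose that two disjoint sets of lists have probabilities $a>c$. The probability that the first is drawn no more often than the second is at most $(1-(\sqrt a-\sqrt c)^2)^m$; see \cite[Lemma 3]{DDM}. So each of the $n(d-1)$ comparisons in (b) fails with probability at most $\rho^m$. The same holds for each of the $n$ conditions in (a), because $d\ge4(L-1)$ gives
\[
\sqrt d-\sqrt{L-1}\ge\sqrt{L-1}\ge\sqrt L-1 .
\]
This proves the upper bound.

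For the converse, let $\mu$ be the urn. Choose $i$ with $\pi_i\le L/n$, and fix its agenda. Regard each distribution $\nu$ on the support of $\mu$ as a weighted electorate, and let $\Phi$ be the set of those that do not elect $i$. It is a finite union of sets defined by linear equations and strict linear inequalities with integer coefficients. Hence its rational points are dense in it.

If $\nu$ is rational and $m$ is a multiple of its denominators, the empirical distribution of the voters equals $\nu$ with probability at least $(m+1)^{-n!}e^{-mD(\nu\|\mu)}$, where $D$ is the relative entropy \cite[Lemma 2.1.9]{DZ}. By the continuity of $D(\cdot\|\mu)$, it is enough to find $\nu\in\Phi$ with $D(\nu\|\mu)\le-\log\rho$.

If $\mu\in\Phi$, take $\nu=\mu$. Otherwise, consider the final produced by $\mu$. Let $a\le L/n$ be the share of $i$, and let $c<a$ be the share of a strongest rival $y$. Then
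\[
c\ge\frac{1-a}{d-1}\ge\frac1n .
\]
For $1\le\theta\le\sqrt{a/c}$, multiply the weights of the lists that vote for $i$ in this final by $1/\theta$, and those of the lists that vote for $y$ by $\theta$. Normalize to obtain $\nu_\theta$. The normalizing constant satisfies
\[
Z_\theta=1-a-c+a/\theta+c\theta\ge1-(\sqrt a-\sqrt c)^2\ge\rho,
\]
and therefore
\[
D(\nu_\theta\|\mu)=\frac{c\theta-a/\theta}{Z_\theta}\log\theta-\log Z_\theta\le-\log\rho .
\]
Suppose that no $\nu_\theta$ belongs to $\Phi$. Then every contest has a strict winner for every $\theta$, so by continuity the finalists do not depend on $\theta$. But $i$ and $y$ have equal shares at $\theta=\sqrt{a/c}$, a contradiction.
\end{proof}

\section{Conclusions}\label{concl}

Apart from the one-round election and the four-candidate knockout, no tree of plurality contests is immune to total agenda control. Adding or rearranging rounds offers little protection. If at most half of the candidates reach the final, seven suitably chosen voters are enough, and a bounded number of voters drawn from a suitable urn allows blind control with any fixed probability less than $1$. The required electorate is large only when almost all candidates reach the final, and in that regime cyclic preferences are optimal in the sense of Theorems~\ref{T2}, \ref{T4} and~\ref{T5}.

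Our constructions elect the target without ties, so all the upper bounds hold under any tie-breaking rule. The factor $2$ in Theorem~\ref{T2}, the need for seven voters, and the converse in Theorem~\ref{T5} use the convention that ties void the election.

Two questions are not settled here. One is the exact value of $N(T)$, between $3$ and $7$, for each format with $d\le n/2+1$. The other is the optimal rate of failure when $d<4n/5$, a range that includes the two-round election of \cite{DDM}. There, Theorem~\ref{T3} gives exponential decay uniformly in the format, but not the best exponent.

\end{document}
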